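# Nearly Polyhedral Semidefinite Relaxations of the Generalized Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujie and Tamura proved that the semidefinite relaxation $\mathrm{GTH}(B)$ of the generalized stable set problem on a closed bidirected graph $B$ is a polytope exactly when $B$ is perfect. We show that this theorem is stable under approximation. Suppose that a full-dimensional polytope with $N$ vertices approximates $\mathrm{GTH}(B)$ with relative error $\varepsilon$. If $\varepsilon N^2$ is below an absolute constant, then $B$ is perfect. For any $0<\varepsilon<1$, the imperfection ratio of $B$ is at most $N^{O(1/\ln(1/\varepsilon))}$. The order $N^{-2}$ of the threshold is optimal, and so is the order of the exponent among exponents that depend on $\varepsilon$ alone. For undirected graphs, both results also hold for polytopes with $N$ facets lying between $(1-\varepsilon)\mathrm{TH}(G)$ and $\mathrm{TH}(G)$.

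## 1 Introduction

The *generalized stable set problem* on a bidirected graph $B=(V;E,A,D)$ is the 0-1 program

$$
\text{(GSSP)}\qquad \max\left\{ w^Tx \;\middle|\;
\begin{array}{ll}
x_i+x_j\le 1 & ((i,j)\in E),\\
x_i\le x_j & ((i,j)\in A),\\
x_i+x_j\ge 1 & ((i,j)\in D),
\end{array}\quad x\in\{0,1\}^V\right\}.
$$

The case $A=D=\emptyset$ is the weighted stable set problem on a graph $G$. For this case Grötschel, Lovász and Schrijver [15] introduced the convex relaxation $\mathrm{TH}(G)$ and showed that it is a polytope exactly when $G$ is perfect. Fujie and Tamura [12] extended the relaxation and the theorem to closed bidirected graphs. Their relaxation is denoted by $\mathrm{GTH}(B)$.

Several related exact statements have been found since. The points of $\mathrm{TH}(G)$ with a full-dimensional normal cone are integral; see Shepherd [25], and de Carli Silva and Tunçel [8], who also treat lifted bodies. The description of the facets extends to semidefinite variants of $\mathrm{TH}(G)$ [9]. Gouveia, Parrilo and Thomas [14] characterized the finite sets whose first theta body is exact, and Coutinho [7] studied a theta body for signed graphs. In another direction, Braun, Fiorini, Pokutta and Steurer [5] exhibited spectrahedra that no small linear program approximates. These results do not say what follows about an arbitrary $B$ when $\mathrm{GTH}(B)$ is merely close to a polytope.

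Every convex body is a limit of polytopes, so an answer must compare the relative error $\varepsilon$ with the number $N$ of vertices of the polytope. For closed $B$ and full-dimensional approximating polytopes, we prove the following.

(a) If $\varepsilon<c_0/N^2$, then $B$ is perfect.

(b) If $0<\varepsilon<1$, then the integrality gap of the biclique relaxation, and hence of $\mathrm{GTH}(B)$, is at most $N^{C_0/\ln(1/\varepsilon)}$.

Here $c_0$ and $C_0$ are absolute constants, and errors and gaps are measured as in Section 2.3. The theorem of Fujie and Tamura is the case $\varepsilon=0$ of (a). To our knowledge, both statements are new even for undirected graphs, where we also prove them with facets in place of vertices.

The proofs use the matrix $X-xx^T$ of a feasible solution as a covariance matrix. An objective function has small variance at any nearly optimal solution. We combine this fact with random objective functions and with a barrier argument.

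Section 2 gives the definitions and the known results that we use. Section 3 states the theorems, Section 4 proves them, and Section 5 lists what remains open.

## 2 Preliminaries

We speak of *nodes* of graphs and *vertices* of polytopes. We write $e$ for the vector of ones, $\chi^U$ for the incidence vector of $U$, $x^+$ for the positive part of $x$, and $x(U)=\sum_{i\in U}x_i$.

### 2.1 The Maximum Weight Stable Set Problem

Let $G=(V,E)$ be a graph. The polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of stable sets. The polytope $\mathrm{QSTAB}(G)$ is defined by the nonnegativity and clique inequalities.

By [21], $x\in\mathrm{TH}(G)$ if and only if there are vectors $v_0$ and $v_i$ $(i\in V)$ in a Euclidean space with

$$
\|v_0\|=1,\qquad v_0^Tv_i=\|v_i\|^2=x_i\quad(i\in V),\qquad v_i^Tv_j=0\quad((i,j)\in E).
$$

We call these vectors a *realization* of $x$. Its *covariance matrix* $\Sigma$ is the Gram matrix of the vectors $\sigma_i=v_i-x_iv_0$. Thus $\Sigma_{ij}=v_i^Tv_j-x_ix_j$ and $\Sigma_{ii}=x_i(1-x_i)$. We put $u_i=v_i/\|v_i\|$, with $u_i=0$ if $v_i=0$.

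For $w\ge0$, let $\alpha(G,w)$ and $\vartheta(G,w)$ be the maxima of $w^Tx$ over $\mathrm{STAB}(G)$ and $\mathrm{TH}(G)$. Let $\mathrm{abl}(K)=\{y\ge0\mid x^Ty\le1\ (x\in K)\}$.

**Theorem 2.1 (see [15, 16])** *The sets $\mathrm{STAB}(G)\subseteq\mathrm{TH}(G)\subseteq\mathrm{QSTAB}(G)$ are compact, convex and down-monotone. They all coincide if and only if $G$ is perfect. Moreover,*
$$
\mathrm{abl}(\mathrm{TH}(G))=\mathrm{TH}(\overline G),\qquad \mathrm{abl}(\mathrm{STAB}(G))=\mathrm{QSTAB}(\overline G).\qquad\blacksquare
$$

The next lemma is implicit in the standard proofs that the formulations of $\vartheta$ agree [16, Chapter 9]; see also [9].

**Lemma 2.2** *For any realization of $x\in\mathrm{TH}(G)$, any $w\ge0$ and any vector $z$,*
$$
\sum_{i\in V}w_i(z^Tu_i)^2\le\vartheta(G,w)\|z\|^2, \tag{1}
$$
$$
w^T\Sigma w\le (w^Tx)\bigl(\vartheta(G,w)-w^Tx\bigr). \tag{2}
$$

**Proof:** If $\|z\|=1$, then $z$ and the vectors $(z^Tu_i)u_i$ realize the point with coordinates $(z^Tu_i)^2$. This gives (1). Now take $z=\sum_iw_iv_i$. By the Cauchy–Schwarz inequality and (1),
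$$
\|z\|^2=\sum_iw_i\sqrt{x_i}\,(z^Tu_i)\le\sqrt{w^Tx}\,\sqrt{\vartheta(G,w)}\,\|z\|.
$$
Since $w^T\Sigma w=\|z\|^2-(w^Tx)^2$, we obtain (2). ■

**Theorem 2.3 ([6])** *A graph is imperfect if and only if it has an induced subgraph $C_\ell$ or $\overline{C_\ell}$ with $\ell\ge5$ odd.* ■

For these graphs, Lovász [20] showed that
$$
\vartheta(C_\ell,e)=\frac\ell2\Bigl(1-\tan^2\frac{\pi}{2\ell}\Bigr),\qquad
\vartheta(\overline{C_\ell},e)=1+\frac1{\cos(\pi/\ell)}. \tag{3}
$$

### 2.2 The Generalized Stable Set Problem

An edge $(i,j)$ in $E$, $A$ or $D$ carries the signs $(+,+)$, $(+,-)$ or $(-,-)$, respectively. The bidirected graph $B$ is *closed* if it has no loops or parallel edges and is transitive. Transitivity means that edges $(i,j)$ and $(j,k)$ with opposite signs at $j$ force an edge $(i,k)$ that inherits their signs at $i$ and $k$. Undirected graphs are closed.

Let $\mathrm{GSTAB}(B)$ be the convex hull of the feasible solutions of (GSSP). For closed $B$ it is full-dimensional [17].

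A *biclique* is a pair $(C^+,C^-)$ of disjoint node sets such that any two of its nodes are joined by an edge whose sign is $+$ at ends in $C^+$ and $-$ at ends in $C^-$. The polytope $\mathrm{QGSTAB}(B)$ is defined by the inequalities $\sum_{i\in C^+}x_i+\sum_{i\in C^-}(1-x_i)\le1$ over all bicliques.

The set $\mathrm{GTH}(B)$ consists of the $x$ for which some symmetric matrix $X\succeq xx^T$ satisfies $X_{ii}=x_i$ for all $i$ and
$$
X_{ij}=0\ \text{ on }E,\qquad X_{ij}=x_i\ \text{ on }A,\qquad X_{ij}=x_i+x_j-1\ \text{ on }D. \tag{4}
$$

For $S\subseteq V$, let $L_S$ be the map that replaces $x_i$ by $1-x_i$ for $i\in S$. Let $B{:}S$ be obtained from $B$ by reversing all signs at the nodes of $S$.

**Theorem 2.4 ([12, Theorem 3.1 and Lemma 4.4])** *Let $B$ be closed. Then $\mathrm{GSTAB}(B)\subseteq\mathrm{GTH}(B)\subseteq\mathrm{QGSTAB}(B)$. The graph $B{:}S$ is closed, and $L_S$ maps these three sets onto the corresponding sets of $B{:}S$.* ■

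### 2.3 Imperfection and Approximation

Ratios of optimal values require a nonnegative objective function. For $w\in\mathbb R^V$ and a compact set $K$, we therefore put
$$
f_w(x)=\sum_{i:\,w_i\ge0}w_ix_i+\sum_{i:\,w_i<0}|w_i|(1-x_i),\qquad \mathrm{val}(K,w)=\max_{x\in K}f_w(x).
$$
The function $f_w$ differs from $w^Tx$ by a constant, and its minimum on the unit cube is zero.

The *imperfection ratio* $\mathrm{imp}(B)$ is the least $\rho$ such that
$$
\mathrm{val}(\mathrm{QGSTAB}(B),w)\le\rho\cdot\mathrm{val}(\mathrm{GSTAB}(B),w)\qquad(w\in\mathbb R^V).
$$
A closed $B$ is *perfect* if $\mathrm{GSTAB}(B)=\mathrm{QGSTAB}(B)$, that is, if $\mathrm{imp}(B)=1$. For an undirected graph we recover the ratio of Gerke and McDiarmid [13],
$$
\mathrm{imp}(G)=\min\{\rho\mid\mathrm{QSTAB}(G)\subseteq\rho\,\mathrm{STAB}(G)\}.
$$
Clearly $\mathrm{imp}(G)\le|V|$. Taking antiblockers gives $\mathrm{imp}(\overline G)=\mathrm{imp}(G)$.

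A full-dimensional polytope $P\subseteq\mathbb R^V$ is an *$\varepsilon$-approximation* of $\mathrm{GTH}(B)$ if
$$
\bigl|\mathrm{val}(P,w)-\mathrm{val}(\mathrm{GTH}(B),w)\bigr|\le\varepsilon\cdot\mathrm{val}(\mathrm{GTH}(B),w)\qquad(w\in\mathbb R^V).
$$
For example, this holds if $\varepsilon<1$ and $\varepsilon z+(1-\varepsilon)\mathrm{GTH}(B)\subseteq P\subseteq\mathrm{GTH}(B)$ for some $z\in\mathrm{GTH}(B)$.

## 3 Results

There are absolute constants $c_0,C_0>0$ for which the following three theorems hold. The first strengthens Theorem 3.4 of [12].

**Theorem 3.1** *A closed bidirected graph $B$ is perfect if and only if $\mathrm{GTH}(B)$ has an $\varepsilon$-approximation with $N$ vertices for some $\varepsilon\ge0$ and $N$ with $\varepsilon N^2<c_0$.*

Above this threshold $B$ may be imperfect, but its imperfection is still bounded.

**Theorem 3.2** *Let $B$ be closed and $0<\varepsilon<1$. If $\mathrm{GTH}(B)$ has an $\varepsilon$-approximation with $N$ vertices, then*
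$$
\mathrm{imp}(B)\le N^{C_0/\ln(1/\varepsilon)}.
$$

Equivalently, every $\varepsilon$-approximation has at least $(1/\varepsilon)^{(\ln\mathrm{imp}(B))/C_0}$ vertices. For undirected graphs we may count inequalities instead.

**Theorem 3.3** *Let $G$ be a graph and $0<\varepsilon<1$. Let $P$ be a polytope with $N$ facets such that $(1-\varepsilon)\mathrm{TH}(G)\subseteq P\subseteq\mathrm{TH}(G)$. Then $\mathrm{imp}(G)\le N^{C_0/\ln(1/\varepsilon)}$. If $\varepsilon N^2<c_0$, then $G$ is perfect.*

Theorem 3.1 is proved in Section 4.2, and the other two theorems in Sections 4.3–4.5. Letting $\varepsilon$ tend to zero bounds the imperfection in terms of the dimension of the set of extreme points. Polytopes have $d=0$ in the next statement.

**Corollary 3.4** *Let $B$ be closed. If the extreme points of $\mathrm{GTH}(B)$ can be covered by $O(\delta^{-d})$ balls of radius $\delta$ as $\delta\to0$, then $\mathrm{imp}(B)\le\exp(C_0d)$.*

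**Proof:** Choose an extreme point from each ball that contains one, and add $|V|+1$ affinely independent points of $\mathrm{GTH}(B)$. Maximizing $f_w$ over their convex hull loses at most $2\delta\|w\|$. Since $\mathrm{GTH}(B)$ is full-dimensional and $f_w\ge0$ on it, $\mathrm{val}(\mathrm{GTH}(B),w)$ is at least a positive constant times $\|w\|$. So we have an $O(\delta)$-approximation with $O(\delta^{-d})$ vertices. Apply Theorem 3.2 and let $\delta\to0$. ■

The following examples, verified in Section 4.6, show in what sense the bounds are optimal.

**Proposition 3.5** *Consider graphs $G$ and polytopes $P$ with $(1-\varepsilon)\mathrm{TH}(G)\subseteq P\subseteq\mathrm{TH}(G)$, where $0<\varepsilon<1$. The following hold whether $N$ counts the vertices or the facets of $P$.*

(a) *There are imperfect examples with $N$ arbitrarily large and $\varepsilon N^2\le13$.*

(b) *If a bound $\mathrm{imp}(G)\le N^{\varphi(\varepsilon)}$ holds for all examples, then $\varphi(\varepsilon)\ge\dfrac{\ln(5/4)}{5\ln(7/\varepsilon)}$.*

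(c) *For each fixed $\varepsilon$ there are $\delta>0$ and examples with $N$ arbitrarily large and $\mathrm{imp}(G)\ge N^\delta$.*

## 4 Proofs

### 4.1 Reduction to Undirected Graphs

We call points $x^1,\dots,x^N\in\mathrm{TH}(G)$ an *$\varepsilon$-kernel of $G$ of size $N$* if $\max_kw^Tx^k\ge(1-\varepsilon)\vartheta(G,w)$ for all $w\ge0$. Restricting the points to an induced subgraph gives an $\varepsilon$-kernel of that subgraph.

For each point of a kernel we fix a realization, with covariance matrix $\Sigma^k$. By (2), for every $w\ge0$ there is an index $k$ such that
$$
w^Tx^k\ge(1-\varepsilon)\vartheta(G,w)\qquad\text{and}\qquad w^T\Sigma^kw\le\varepsilon\,\vartheta(G,w)^2. \tag{5}
$$
We also put $I_k=\{i\mid x^k_i>1/2\}$. This set is stable by the edge inequalities.

For $S\subseteq V$, let $G_S$ be the undirected graph on $V$ formed by the $(+,+)$ edges of $B{:}S$. Reductions of the 0-1 problem to undirected graphs are due to Sewell [24] and Tamura [26]. We need one that also applies to the relaxation.

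**Lemma 4.1** *Let $B$ be closed. Then $\mathrm{imp}(B)\le\max_S\mathrm{imp}(G_S)$. If $\mathrm{GTH}(B)$ has an $\varepsilon$-approximation with $N$ vertices, then $N>|V|$ and every $G_S$ has a $2\varepsilon$-kernel of size $N$.*

**Proof:** We first show that, for $w\ge0$,
$$
\max_{x\in\mathrm{GTH}(B:S)}w^Tx=\vartheta(G_S,w),\qquad
\max_{x\in\mathrm{GSTAB}(B:S)}w^Tx=\alpha(G_S,w). \tag{6}
$$
As $B{:}S$ is closed, it suffices to treat $S=\emptyset$. The inequalities "$\le$" are immediate.

Take a realization of $x\in\mathrm{TH}(G_\emptyset)$ in $\mathbb R^m$. Among all families of subspaces $U_i\ni v_i$ of $\mathbb R^m$ with $U_i\perp U_j$ for $(i,j)\in E$, choose one of maximum total dimension. If $\Gamma(i)$ denotes the neighborhood of $i$ in $G_\emptyset$, maximality gives $U_i^\perp=\sum_{k\in\Gamma(i)}U_k$. Closedness now has two consequences.

- If $(i,j)\in A$, then $\Gamma(j)\subseteq\Gamma(i)$. Hence $U_i\subseteq U_j$.
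- If $(i,j)\in D$, two applications of transitivity show that each node of $\Gamma(i)$ is adjacent in $G_\emptyset$ to each node of $\Gamma(j)$. Hence $U_i^\perp\perp U_j^\perp$.

Let $v_i'$ be the projection of $v_0$ onto $U_i$, and put $x_i'=\|v_i'\|^2$ and $X_{ij}=v_i'^Tv_j'$. Then $X\succeq x'x'^T$, and the relations between the subspaces give (4). Thus $x'\in\mathrm{GTH}(B)$. Also $x'\ge x$, because $v_i$ is the projection of $v_0$ onto the span of $v_i$. If $x$ is a 0-1 vector, we may take $m=1$. Then $x'$ is a 0-1 vector and is feasible for (GSSP). This proves (6).

The functions $f_{w'}$ with $w'\in\mathbb R^V$ are exactly the functions $w^TL_S(x)$ with $w\ge0$ and $S\subseteq V$. So the first assertion follows from (6), Theorem 2.4 and the inclusion $\mathrm{QGSTAB}(B{:}S)\subseteq\mathrm{QSTAB}(G_S)$.

Let $p^1,\dots,p^N$ be the vertices of an $\varepsilon$-approximation. Full-dimensionality gives $N>|V|$. Put $x^k=L_S(p^k)^+/(1+\varepsilon)$. Given $w\ge0$, let $\hat w$ agree with $w$ on the support of $x^k$ and vanish elsewhere. By (6),
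$$
w^Tx^k=\frac{\hat w^TL_S(p^k)}{1+\varepsilon}\le\vartheta(G_S,\hat w)\le\vartheta(G_S,w).
$$
Hence $x^k\in\mathrm{TH}(G_S)$ by Theorem 2.1. Finally,
$$
\max_kw^Tx^k\ge\frac{1-\varepsilon}{1+\varepsilon}\,\vartheta(G_S,w)\ge(1-2\varepsilon)\vartheta(G_S,w).\qquad\blacksquare
$$

### 4.2 Proof of Theorem 3.1

If $B$ is perfect, take $P=\mathrm{GTH}(B)$ and $\varepsilon=0$. If $B$ is imperfect, then some $G_S$ is imperfect by Lemma 4.1. The theorem therefore follows, with $c_0=c_1/2$, from that lemma and the next proposition.

**Proposition 4.2** *There is an absolute constant $c_1>0$ such that $\varepsilon N^2\ge c_1$ whenever an imperfect graph with at most $N$ nodes has an $\varepsilon$-kernel of size $N$.*

By Theorem 2.3 we may assume that $G$ is $C_\ell$ or $\overline{C_\ell}$, with $\ell$ odd and $5\le\ell\le N$. We give one bound that is useful for small $\ell$ and another for large $\ell$.

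**Claim 4.3** $\varepsilon N\ge\ell^{-12}/1000$.

**Proof:** Put $\gamma=1/(4\ell^2)$ and $\alpha=\alpha(G,e)$. We may assume $\varepsilon\le\gamma$. We have $\tan^2(\pi/2\ell)\le3/\ell^2$ and $1/\cos(\pi/\ell)\ge1+\pi^2/(2\ell^2)$, so (3) gives
$$
(1+4\gamma)\alpha\le\vartheta(G,e)\le\ell/2.
$$
Let $w\in[1,1+\gamma]^V$, and let $k$ satisfy (5). Then $w^T\Sigma^kw\le\varepsilon\ell^2$ and
$$
x^k(V)\ge\frac{(1-\gamma)(1+4\gamma)}{1+\gamma}\,\alpha\ge(1+\gamma)\alpha. \tag{7}
$$

Fix any $k$ satisfying (7). Each $G-i$ is perfect, so $x^k(V\setminus\{i\})\le\alpha$. Hence $x^k_i\ge\gamma$ for every $i$.

Let $\lambda_1\ge\dots\ge\lambda_\ell$ be the eigenvalues of $\Sigma^k$, and suppose that $\lambda_2+\dots+\lambda_\ell<\gamma^2$. Take a plane containing $v_0$ and a leading eigenvector of $\sum_i\sigma_i\sigma_i^T$. Every $v_i$ is at distance less than $\gamma$ from this plane. So every $u_i$ is at distance less than $\sqrt\gamma=1/(2\ell)$, and makes an angle less than $\pi/(4\ell)$ with the plane.

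The projections of the $u_i$ span lines in the plane. For adjacent nodes, the directions of these lines differ modulo $\pi$ by $\pi/2$, up to an error less than $\pi/(2\ell)$. Adding these differences around an odd cycle of $G$ gives a contradiction, because the total error is less than $\pi/2$. Therefore $\lambda_2\ge\gamma^2/\ell$.

Let $R$ be the $2\times\ell$ matrix whose rows are two leading orthonormal eigenvectors of $\Sigma^k$. The condition $w^T\Sigma^kw\le\varepsilon\ell^2$ implies $\|Rw\|^2\le\varepsilon\ell^3/\gamma^2$. By the Cauchy–Binet formula, $R$ has a $2\times2$ minor of absolute value at least $1/\ell$. Choose $w$ uniformly in $[1,1+\gamma]^V$ and condition on the coordinates outside this minor. Comparing areas gives
$$
\Pr\bigl[w^T\Sigma^kw\le\varepsilon\ell^2\bigr]\le\frac{\pi\varepsilon\ell^3}{\gamma^2}\cdot\frac{\ell}{\gamma^2}\le1000\,\varepsilon\ell^{12}.
$$
These events, over the at most $N$ indices satisfying (7), cover the cube. ■

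**Claim 4.4** *There is an absolute constant $\ell_0$ such that $N\ge\exp(\ell/80)$ if $\ell\ge\ell_0$ and $\varepsilon\le1/(400\ell^2)$.*

**Proof:** Suppose first that $G=C_\ell$. Take an induced matching with $m=\lfloor\ell/3\rfloor$ edges, and let $I$ contain one end of each. Some $k$ has $x^k(I)\ge(1-\varepsilon)m>m-1/2$, which forces $I\subseteq I_k$. Since $I_k$ is stable, different sets $I$ need different indices. Thus $N\ge2^m$.

Now let $G=\overline{C_\ell}$, with nodes numbered along $C_\ell$. For $y\in(0,1/2]^V$, define $\phi_i\in[0,\pi/2)$ by
$$
\sin^2\phi_i=\frac{1-y_i-y_{i+1}}{(1-y_i)(1-y_{i+1})}.
$$
We use the following form of the cycle completion criterion of [4]:
$$
y\in\mathrm{TH}(C_\ell)\iff\sum_i\phi_i\ge\pi. \tag{8}
$$
To check it, normalize the vectors $\sigma_i$. Membership is then equivalent to the existence of unit vectors $z_i$ with $z_i^Tz_{i+1}=-\cos\phi_i$. The sequence $z_1,-z_2,z_3,\dots,z_\ell,-z_1$ joins antipodal points by steps of spherical length $\phi_i$, so the inequality is necessary. If equality holds, place this sequence on a half circle. If the sum exceeds $\pi$, move $y$ up toward $e/2$ until equality holds, and use down-monotonicity. This proves (8).

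Put $m=\lfloor\ell/9\rfloor$, and choose $m$ disjoint groups of four nodes within one stable set of $C_\ell$. Consider the sets $Z$ containing exactly one node from each group. By Hoeffding's inequality, at most a fraction $\exp(-m/8)$ of them share more than $m/2$ nodes with a given one. A greedy choice therefore gives a family of at least $\exp(m/8)$ such sets, any two sharing at most $m/2$ nodes.

For $Z$ in this family, put $y^Z=e/2-d\chi^Z$, where $d=(3/(4m))^2$. At all points considered below, $\phi_i=(2+o(1))\sqrt{1-y_i-y_{i+1}}$ uniformly as $\ell\to\infty$. At $(1-\varepsilon)y^Z$ we obtain
$$
\sum_i\phi_i\le(2+o(1))\bigl(2m\sqrt d+\ell\sqrt\varepsilon\bigr)\le3.1+o(1)<\pi.
$$
By (8) and Theorem 2.1, $(1-\varepsilon)\vartheta(G,y^Z)>1$. Hence $(x^k)^Ty^Z>1$ for some $k$.

At the midpoint of $y^Z$ and $y^{Z'}$, where $b=|Z\cap Z'|\le m/2$, we obtain
$$
\sum_i\phi_i=(2+o(1))\,2\sqrt d\,\bigl(b+\sqrt2\,(m-b)\bigr)\ge\tfrac32(1+\sqrt2)-o(1)>\pi.
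$$
This midpoint lies in $\mathrm{TH}(C_\ell)=\mathrm{abl}(\mathrm{TH}(G))$, so $Z$ and $Z'$ need different indices $k$. Thus $N\ge\exp(m/8)\ge\exp(\ell/80)$ for large $\ell$. ■

If $\varepsilon>1/(400\ell^2)$, then $\varepsilon N^2>1/400$. Otherwise Claim 4.4 gives $\ell\le\max\{\ell_0,80\ln N\}$, and Claim 4.3 gives
$$
\varepsilon N^2\ge\frac{N}{1000\max\{\ell_0,80\ln N\}^{12}}.
$$
The right side has a positive infimum over $N\ge5$. This proves Proposition 4.2 and Theorem 3.1. ■

### 4.3 The Gap between QSTAB(G) and TH(G)

In this subsection and the next, we assume that
$$
G\text{ has an }\varepsilon\text{-kernel of size }N\le\varepsilon^{-\kappa},\qquad 0<\varepsilon\le\exp(-50),\qquad\kappa\in\{1,2,\dots\}. \tag{9}
$$

**Proposition 4.5** *Under (9), $\mathrm{QSTAB}(G)\subseteq\exp(15\kappa)\,\mathrm{TH}(G)$.*

The proof is motivated by rounding methods in which a semidefinite program supplies the covariance of a random walk [1, 2]. In place of a walk, we use the second-order optimality condition for a potential function.

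**Proof:** Put $H=\overline G$. By Theorem 2.1, it suffices to show that $\alpha(H,w)\ge\exp(-15\kappa)$ for every $w\ge0$ with $\vartheta(H,w)=1$.

The same theorem and the kernel property give $\vartheta(H,x^k)\le1$ for all $k$, and
$$
Q=\{y\ge0\mid (x^k)^Ty\le1-\varepsilon\ \ (k=1,\dots,N)\}\subseteq\mathrm{TH}(H).
$$
Put $p=2\kappa$, $\beta=4(p+1)$, $\mu=1/(2^{p+2}N)$ and $s_k(y)=1-(x^k)^Ty$. Let $y$ maximize
$$
\Phi(y)=\sum_iw_i\,\frac{\exp(\beta y_i)-1}{\beta}-\mu\sum_ks_k(y)^{-p}
$$
over the compact set $Q$.

If $y^*\in\mathrm{TH}(H)$ has $w^Ty^*=1$, then $y^*/2\in Q$. Hence $\Phi(y)\ge\Phi(y^*/2)\ge1/2-1/4=1/4$. Writing $a_i=w_iy_i\exp(\beta y_i)$, we see that the first sum in $\Phi(y)$ is at most $\sum_ia_i\le\exp(\beta)$.

If $s_k(y)=\varepsilon$ for some $k$, the subtracted term would be at least
$$
\mu\varepsilon^{-p}\ge\varepsilon^{-\kappa}/4^{\kappa+1}\ge\exp(8\kappa+4)=\exp(\beta),
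$$
which contradicts $\Phi(y)>0$. So $y$ is an unconstrained local maximum in the coordinates of its support. The first-order condition $y^T\nabla\Phi(y)=0$ reads
$$
\sum_ia_i=\mu p\sum_k\frac{(x^k)^Ty}{s_k(y)^{p+1}}. \tag{10}
$$

Let $\Sigma$ be the covariance matrix of a realization of $y\in\mathrm{TH}(H)$. It is positive semidefinite, and its rows vanish outside the support of $y$. Hence $\operatorname{tr}(\Sigma\,\nabla^2\Phi(y))\le0$. By (2), $(x^k)^T\Sigma x^k\le((x^k)^Ty)\,s_k(y)$. Together with (10), this yields
$$
\beta\sum_ia_i(1-y_i)\le\mu p(p+1)\sum_k\frac{(x^k)^T\Sigma x^k}{s_k(y)^{p+2}}\le(p+1)\sum_ia_i .
$$
That is, $\sum_ia_i(3-4y_i)\le0$.

The set $I=\{i\mid y_i>1/2\}$ is stable in $H$. The factor $3-4y_i$ is at least $1$ outside $I$ and at least $-1$ on $I$. Therefore
$$
\frac14\le\sum_ia_i\le2\sum_{i\in I}a_i\le2\exp(\beta)\,\alpha(H,w).
$$
Since $8\exp(8\kappa+4)\le\exp(15\kappa)$, the proof is complete. ■

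### 4.4 The Gap between TH(G) and STAB(G)

**Proposition 4.6** *Under (9), $\mathrm{TH}(G)\subseteq\exp(500\kappa)\,\mathrm{STAB}(G)$.*

We shall show that, on a sample of the nodes, some kernel point of large weight has a realization close to a subspace of dimension $O(\kappa)$. The tool is a small-ball estimate. Stronger estimates of this kind are due to Rudelson and Vershynin [23]; we give a direct proof of the form needed here.

**Lemma 4.7** *Let $\xi$ be uniform on $[1,2]^m$. Let $O\preceq M\preceq I$ and $\operatorname{tr}M\ge r>0$. Then, for $\delta>0$,*
$$
\Pr[\xi^TM\xi\le\delta r]\le(7\delta^{1/4})^r.
$$

**Proof:** The characteristic function of $\xi_i$ has modulus
$$
\left|\frac{\sin(t/2)}{t/2}\right|\le(1+t^2/12)^{-1/2},
$$
by the inequality $1/\sin^2u\ge1/u^2+1/3$. Let $b_1,\dots,b_m$ be the columns of $M^{1/2}$, and let $g,h$ be independent standard Gaussian vectors in $\mathbb R^m$. Put $\Lambda=1/(12\delta)$ and $W=\Lambda\sum_ih_i^2b_ib_i^T$. Then
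$$
\begin{aligned}
\mathbb E\exp\Bigl(-\frac{\xi^TM\xi}{2\delta}\Bigr)
&=\mathbb E\exp\Bigl(\sqrt{-1}\,\sum_i\xi_i\,b_i^Tg/\sqrt\delta\Bigr)
\le\mathbb E\prod_i\bigl(1+\Lambda(b_i^Tg)^2\bigr)^{-1/2}\\
&=\mathbb E\exp(-g^TWg/2)=\mathbb E\det(I+W)^{-1/2}.
\end{aligned}
$$
For a unit vector $z$ we have $\sum_i(b_i^Tz)^2\le1$. Concavity of the logarithm thus gives
$$
\ln(1+z^TWz)\ge\sum_i(b_i^Tz)^2\ln(1+\Lambda h_i^2).
$$
Summing over an orthonormal eigenbasis of $W$, we get $\det(I+W)\ge\prod_i(1+\Lambda h_i^2)^{M_{ii}}$.

Put $\eta=\mathbb E(1+\Lambda h_1^2)^{-1/2}\le1$. Since $0\le M_{ii}\le1$, independence and Jensen's inequality give $\mathbb E\det(I+W)^{-1/2}\le\eta^{\operatorname{tr}M}\le\eta^r$. Moreover,
$$
\eta\le\Lambda^{-1/4}\,\mathbb E|h_1|^{-1/2}\le2(12\delta)^{1/4}.
$$
By Markov's inequality, the probability in question is at most $\exp(r/2)\eta^r\le(7\delta^{1/4})^r$. ■

We now fix the parameters
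$$
t=\ln(1/\varepsilon)\ge50,\qquad s=\varepsilon^{-1/4},\qquad r=16\kappa,\qquad\omega=12(r+1),
$$
and put $J_k=\{i\mid x^k_i\ge1/\omega\}$. By the clique inequalities, $J_k$ contains no clique with more than $\omega$ nodes.

A *sample* $T$ is a finite multiset of nodes. We regard its elements as distinct copies, each carrying the coordinates and vectors of its node. Two copies are adjacent if their nodes are adjacent; in particular, copies of the same node are nonadjacent. Weights on $T$ give weights on $V$ by summation. We write $\vartheta(T)$ for the value of $\vartheta$ when every copy has weight one.

**Claim 4.8** *If a sample $T$ is stable, then some $I_k$ contains at least half of its elements.*

**Proof:** Some $k$ has $x^k(T)\ge(1-\varepsilon)|T|$. If $m$ elements of $T$ lie in $I_k$, then $x^k(T)\le m+(|T|-m)/2$. Hence $m\ge(1-2\varepsilon)|T|$. ■

**Claim 4.9** *Let $T$ be a sample with $\vartheta(T)\ge s$. Then*

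(i) *$T$ contains a stable sample with at least $s/(4\cdot5^{r+1})$ elements;*

(ii) *some $J_k$ contains at least $s/5$ elements of $T$.*

**Proof:** Deleting an element lowers $\vartheta(T)$ by at most one, so we may assume $s\le\vartheta(T)\le2s$. Let $\Sigma_T^k$ be the Gram matrix of the vectors $\sigma_i$ $(i\in T)$ belonging to $x^k$. By (5), for every $\xi\in[1,2]^T$ there is a $k$ with
$$
x^k(T)\ge\vartheta(T)/3,\qquad \xi^T\Sigma^k_T\xi\le\varepsilon(4s)^2=16\sqrt\varepsilon. \tag{11}
$$

Call $k$ *wide* if the eigenvalues of $\Sigma_T^k$ after the $r$ largest have sum at least one. For a wide $k$, obtain $M$ from $\Sigma^k_T$ by replacing each eigenvalue $\lambda$ with $\min\{r\lambda,1\}$. Then $M\preceq r\Sigma_T^k$ and $M\preceq I$. Also $\operatorname{tr}M\ge r$: either the $r$ largest eigenvalues all become one, or all the remaining ones are multiplied by $r$.

For uniform $\xi$, Lemma 4.7 now shows that a given wide $k$ satisfies (11) with probability at most
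$$
(14\varepsilon^{1/8})^{16\kappa}<\varepsilon^\kappa\le1/N.
$$
Hence some $k$ that is not wide has $x^k(T)\ge\vartheta(T)/3$. Fix it and write $x=x^k$.

Let $\Pi$ be spanned by $v_0$ and the $r$ leading eigenvectors of $\sum_{i\in T}\sigma_i\sigma_i^T$ (all eigenvectors, if there are fewer). Let $d_i$ be the distance from $v_i$ to $\Pi$. Then
$$
\dim\Pi\le r+1,\qquad\sum_{i\in T}d_i^2<1.
$$

(i) Let $U=\{i\in T\mid x_i>0,\ d_i^2\le x_i/5\}$. We have $x(T\setminus U)\le5$, and so $|U|\ge x(U)\ge s/3-5\ge s/4$.

As in rounding of vector colorings [18], we group nearby vectors. By the usual volume bound, the unit ball of $\Pi$ can be partitioned into at most $5^{r+1}$ sets of diameter at most one. If $i,j\in U$ and the projections of $u_i,u_j$ lie in the same set, then $\|u_i-u_j\|^2\le1+4/5<2$. So $u_i$ and $u_j$ are not orthogonal, and $i,j$ are nonadjacent. Thus $U$ is a union of at most $5^{r+1}$ stable samples.

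(ii) Let $z_1,z_2,\dots$ be an orthonormal basis of $\Pi$. By (1),
$$
\sum_{i\in T,\ i\notin J_k}x_i=\sum_{i\in T,\ i\notin J_k}\Bigl(d_i^2+x_i\sum_j(z_j^Tu_i)^2\Bigr)\le1+\frac{r+1}{\omega}\vartheta(T)=1+\frac{\vartheta(T)}{12}.
$$
The elements in $J_k$ therefore have total $x$-weight at least $\vartheta(T)/4-1\ge s/5$. Each has weight at most one. ■

The next claim transfers information about samples to arbitrary weights.

**Claim 4.10** *Let $y\in[0,1]^V$, $b\ge4$, $a\ge t$ and $F_1,\dots,F_N\subseteq V$. Suppose that every sample $T$ with $y(T)\ge b$ has at least $a$ elements in some $F_k$. Then, for every $w\ge0$,*
$$
w^Ty\le11\,\frac ba\,\exp(\kappa)\max_kw(F_k).
$$

**Proof:** Assume $w^Ty>0$ and put $q=2b/(w^Ty)$. Form $T$ by taking, independently for each $i$, a Poisson number of copies of $i$ with mean $qw_i$. Then $y(T)$ has mean $2b$ and variance at most $2b$. Chebyshev's inequality gives $\Pr[y(T)\ge b]\ge1/2$.

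So some $F_k$ receives at least $a$ elements with probability at least $1/(2N)$. The number it receives is Poisson with mean $\mu=q\,w(F_k)$. By the Chernoff bound, this probability is at most $\exp(a)(\mu/a)^a$. Since $N\le\exp(\kappa t)$ and $a\ge t$, we get
$$
a/\mu\le\exp(1)\,(2N)^{1/a}\le2\exp(\kappa+1).
$$
Substitute this into $w^Ty=2b\,w(F_k)/\mu$. ■

**Proof of Proposition 4.6:** Let $w\ge0$, and choose $y\in\mathrm{TH}(G)$ with $w^Ty=\vartheta(G,w)$. Every sample with $y(T)\ge s$ has $\vartheta(T)\ge s$.

*Case 1: $250\kappa\le t$.* Here $5^{r+1}\le5^{17\kappa}\le\exp(t/8)$. Hence
$$
a=\frac{s}{8\cdot5^{r+1}}\ge\frac{\exp(t/8)}8\ge t.
$$
By Claims 4.9(i) and 4.8, Claim 4.10 applies with this $a$, with $b=s$ and with $F_k=I_k$. It gives
$$
\vartheta(G,w)\le88\cdot5^{17\kappa}\exp(\kappa)\,\alpha(G,w).
$$

*Case 2: $250\kappa>t$.* By Claim 4.9(ii), Claim 4.10 applies with $b=s$, $a=s/5\ge t$ and $F_k=J_k$. So one of these sets, say $J$, satisfies
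$$
\vartheta(G,w)\le55\exp(\kappa)\,w(J).
$$
We bound $w(J)$ by Ramsey's theorem, which is used in a similar way for $\vartheta$ in [3]. Put $a=250\kappa$ and $b=2^{\omega+2a}$. By the Erdős–Szekeres bound [10], a graph with at least $b$ nodes has a clique of size $\omega+1$ or a stable set of size $2a$.

A sample with at least $b$ elements in $J$ therefore contains a stable sample of size $2a$. By Claim 4.8, it has at least $a$ elements in some $I_k$. Claim 4.10, applied with $\chi^J$ in place of $y$, gives
$$
w(J)\le11\cdot2^{\omega+500\kappa}\exp(\kappa)\,\alpha(G,w).
$$

Since $\omega\le204\kappa$, both cases yield $\vartheta(G,w)\le\exp(500\kappa)\,\alpha(G,w)$. ■

### 4.5 Proofs of Theorems 3.2 and 3.3

**Proposition 4.11** *There is an absolute constant $C_0$ with the following property. If $0<\varepsilon<1$ and a graph $G$ with at most $N$ nodes has a $2\varepsilon$-kernel of size $N$, then $\mathrm{imp}(G)\le N^{C_0/\ln(1/\varepsilon)}$.*

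**Proof:** We may assume that $G$ is imperfect, so $N\ge5$. If $2\varepsilon>\exp(-50)$, the assertion follows from $\mathrm{imp}(G)\le N$, provided that $C_0\ge51$.

Otherwise put $\nu=\ln N/\ln(1/(2\varepsilon))$. Proposition 4.2 gives $2\varepsilon N^2\ge c_1$, so $\nu$ is bounded below by a positive absolute constant. Hence $\kappa=\lceil\nu\rceil$ is at most a constant multiple of $\nu$. Propositions 4.5 and 4.6, with $2\varepsilon$ in place of $\varepsilon$, give $\mathrm{imp}(G)\le\exp(515\kappa)$. Finally, $\nu\le2\ln N/\ln(1/\varepsilon)$. ■

Theorem 3.2 follows from this proposition and Lemma 4.1.

For Theorem 3.3, write $P=\{x\mid(a^k)^Tx\le b_k\ (k=1,\dots,N)\}$. As $P$ is bounded and full-dimensional, $N>|V|$. Down-monotonicity gives
$$
(1-\varepsilon)\bigl((a^k)^+\bigr)^Tx\le b_k\qquad(x\in\mathrm{TH}(G)).
$$
In particular $b_k\ge0$, and $b_k=0$ implies $(a^k)^+=0$. Put $x^k=(1-\varepsilon)(a^k)^+/b_k$ if $b_k>0$, and $x^k=0$ otherwise. Then $x^k\in\mathrm{TH}(\overline G)$ by Theorem 2.1.

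If $y\ge0$ and $\max_k(x^k)^Ty\le1-\varepsilon$, then $y\in P\subseteq\mathrm{TH}(G)$, so $\vartheta(\overline G,y)\le1$. By homogeneity, the points $x^k$ form an $\varepsilon$-kernel of $\overline G$. Apply Propositions 4.2 and 4.11 to $\overline G$, and use $\mathrm{imp}(G)=\mathrm{imp}(\overline G)$. ■

### 4.6 Proof of Proposition 3.5

Parts (a) and (c) use one construction. Let $F$ be a graph with $n$ nodes, $m$ edges and no isolated nodes. Suppose there are unit vectors $z_i$ with $z_i^Tz_j=-\tau$ on all edges, where $0<\tau<1$. Put
$$
\varepsilon=\frac{1-\tau}{1+\tau},\qquad\rho=\frac{1-\varepsilon}2=\frac{\tau}{1+\tau}.
$$
The covariance matrix $\rho(1-\rho)(z_i^Tz_j)$ shows that $\rho e\in\mathrm{TH}(F)$.

Let $Q$ be defined by the nonnegativity and edge inequalities of $F$. Its vertices are half-integral [22]. At any vertex, the nodes of value one are isolated in the subgraph induced by the support. It follows that
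$$
(1-\varepsilon)Q\subseteq\mathrm{TH}(F)\subseteq Q.
$$
Thus $(1-\varepsilon)Q$ is an example for $F$ with at most $n+m$ facets. By Theorem 2.1, $\mathrm{abl}(Q)$ is an example for $\overline F$. It is the convex hull of the origin, the unit vectors and the incidence vectors of the edges of $F$, so it has at most $n+m+1$ vertices. In both cases $N>n$.

(a) Take $F=C_\ell$ with $\ell\ge5$ odd, and place $z_i$ on the unit circle at angle $i(\pi-\pi/\ell)$. Then $\varepsilon=\tan^2(\pi/2\ell)\le(1.63/\ell)^2$ and $N\le2\ell+1\le2.2\,\ell$. Hence $\varepsilon N^2\le13$.

(b) Let $P$ be the convex hull of $\mathrm{TH}(C_5)\cap(\varepsilon/5)\mathbb Z^5$. It is down-monotone and has at most $(6/\varepsilon)^5$ vertices. For $w\ge0$, rounding a point down to the grid loses at most $\varepsilon\,w(V)/5\le\varepsilon\,\vartheta(C_5,w)$. Hence $(1-\varepsilon)\mathrm{TH}(C_5)\subseteq P$.

The polytope $(1-\varepsilon)\,\mathrm{abl}(P)$ is then an example for $\overline{C_5}\cong C_5$ with at most $(6/\varepsilon)^5+5\le(7/\varepsilon)^5$ facets. Since $e/2\in\mathrm{QSTAB}(C_5)$, we have $\mathrm{imp}(C_5)\ge5/4$, and (b) follows.

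(c) We use the Frankl–Rödl graphs, as Kleinberg and Goemans [19] did for vertex cover. Fix an integer $q\ge3$ and let $h$ be a multiple of $2q$. Let $F$ have node set $\{-1,1\}^h$, with two nodes adjacent if their Hamming distance is the even number $(1-1/q)h$. Frankl and Rödl [11] proved that $\alpha(F,e)\le n^{1-\eta}$ for some $\eta=\eta(q)>0$ and all large such $h$.

The normalized sign vectors give $\tau=1-2/q$. The error of the construction is then $1/(q-1)$, which is below the prescribed $\varepsilon$ for large $q$. Moreover $N\le n^2$, and
$$
\mathrm{imp}(\overline F)=\mathrm{imp}(F)\ge\frac{\rho n}{\alpha(F,e)}\ge\frac{n^\eta}4\ge N^{\eta/3}
$$
for large $h$. ■

## 5 Conclusions

For a closed bidirected graph, exact polyhedrality of $\mathrm{GTH}(B)$ is more than perfection requires. Approximation within $c_0/N^2$ by a full-dimensional polytope with $N$ vertices is enough, and coarser approximations bound the imperfection ratio. We have not tried to optimize the constants.

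Two questions are left open. First, Proposition 3.5(b) shows that the exponent in Theorem 3.2 has the right order in a bound valid for all $N$, but its examples have $N$ at most polynomial in $1/\varepsilon$. For fixed $\varepsilon$ and $N\to\infty$, part (c) shows that a positive exponent is needed, but does not determine it. Second, our bounds in terms of facets are proved only for undirected graphs and for polytopes in the original variables. We make no claim about facets for general bidirected graphs, or about extended formulations.
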